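# Hereditary Duality and Rank-Bounded Alternatives for Absolute Value Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of $m$ equations or inequalities in $Ax+B|x|$, with arbitrary real $m\times n$ matrices $A$ and $B$. We prove that every unsolvable system has a multiplier satisfying all but at most $\operatorname{rank}A$ of Mangasarian's $n$ dual constraints, and that this bound is sharp. For the family of problems obtained by scaling each $|x_i|$ by a factor in $[0,1]$, this gives an exact theorem of the alternative. If every member of the family is feasible, it also gives strong duality for the largest optimal value in the family. Three classical existence theorems of linear complementarity follow, as does an extension of the colorful Carathéodory theorem from matroids to ordered hypergraphs. For rational data we find either a solution or such a multiplier in polynomial time when $\operatorname{rank}A$ is fixed. For arbitrary rank, expected polynomial time suffices if up to $2m-1$ dual constraints may be violated.

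**Keywords:** absolute value (AV) equations, theorems of the alternative, AV duality, linear complementarity, colorful Carathéodory theorem

## 1. Introduction

Our subject is the absolute value (AV) system

$$Ax+B|x|-b\in C, \tag{1}$$

where $A,B\in R^{m\times n}$ and $b\in R^m$. The cone $C\subset R^m$ requires certain components to be zero and the rest to be nonnegative, so (1) is any mixture of AV equations and inequalities. Mangasarian [13] showed that (1) is NP-hard, and that it is unsolvable whenever some $u$ in the dual cone $C^*$ satisfies

$$|A'u|+B'u\le 0,\qquad b'u>0. \tag{2}$$

His converse assumes that a convex relaxation of (1) is exact. For AV programs he proved weak duality and a sufficient optimality condition. He asked for programs that admit strong duality, necessary optimality conditions and globally convergent algorithms.

Unless NP = coNP, no efficiently checkable certificate characterizes the unsolvability of a single system (1). We determine how much of the converse nevertheless holds without assumptions. In Section 2 we show that an unsolvable system always has a $u$ for which (2) fails in at most $\operatorname{rank}A$ components, and that $A'u$ vanishes in those components. The bound does not involve $B$, $m$ or $n$. As a consequence, inserting a plus function into (2),

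$$|A'u|\le(-B'u)_+,\qquad b'u>0, \tag{3}$$

gives the exact alternative to *hereditary* solvability. By this we mean that (1) remains solvable however the terms $|x_i|$ are scaled down. Section 3 gives the corresponding strong duality theorem for hereditarily feasible programs. It also gives a necessary optimality condition for a single program that has no descent ray. Section 4 contains applications and hardness results, Section 5 two algorithms, and Section 6 what remains open.

The closest earlier results are the following.

- Rohn's alternative [14] also concerns a family of AV equations. It treats square matrices and all right-hand sides at once, and both of its alternatives lie in the primal space. Ours treats rectangular systems and one right-hand side.
- Cottle's theorem that completely-S matrices are completely-Q [5] is a hereditary principle for linear complementarity, again for all right-hand sides. We recover it in Section 4.
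- The colorful Helly theorem of Kalai and Meshulam [11], applied to the $n$ pairs of halfspaces in (2), gives a $u$ with at most $m-1$ violated components. It gives neither the rank bound nor the vanishing of $A'u$.
- Yamanaka and Yamashita [17] relate Mangasarian's dual to the Lagrangian dual. Hladík and Hartman [8] express an optimal value through $2^n$ linear programming duals.

The survey [9] names non-square systems and parameterization by rank as directions for research. Our proof uses Kakutani's fixed point theorem with a general position argument of Shapley–Folkman type, a kind of argument used for duality gaps in [1].

Vectors are columns, a prime denotes transposition, and $\|\cdot\|$ is the 2-norm. The operations $|x|$ and $x_+=\max(x,0)$ act componentwise, and $e$ is a vector of ones. For $s\in\{\pm1\}^n$ we put $D_s=\operatorname{diag}(s)$, and *orthant $s$* is $\{x\mid D_sx\ge0\}$. The symbol $\Lambda$ always denotes a diagonal matrix with entries in $[0,1]$. The matrix $\Lambda_J$ has diagonal entry $0$ for $i\in J$ and $1$ otherwise. A *multiplier* is a $u\in C^*$ with $b'u=1$. Its *exceptions* are the indices $i$ with $|A'u|_i+(B'u)_i>0$. Finally, $N(n,r)=\sum_{j\le r}\binom nj$.

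## 2. Theorems of the Alternative for Absolute Value Systems

By Farkas' lemma, (1) has no solution in orthant $s$ if and only if some multiplier satisfies

$$D_sA'u+B'u\le0. \tag{4}$$

An unsolvable system thus has a multiplier for each orthant. The following lemma merges them into one.

Let $L\subset R^m$ be an affine subspace, $U\subset L$ a polyhedron, and $\alpha_i,\beta_i$, $i=1,\dots,n$, affine functions. Call an index set $J$ *independent* if no nontrivial linear combination of the $\alpha_i$, $i\in J$, is constant on $L$. Let $r$ be the largest size of an independent set. Put $\alpha_i^\epsilon=\alpha_i+\epsilon^i$ and

$$P(s)=\{u\in U\mid s_i\alpha_i(u)\le\beta_i(u)\ \ \forall i\},$$

$$S(\epsilon)=\{s\in\{\pm1\}^n\mid \exists z\in L:\ s_i\alpha_i^\epsilon(z)>0\ \ \forall i\}.$$

LEMMA 1 *There is an $\bar\epsilon>0$ such that the following holds for $0<\epsilon<\bar\epsilon$. The set $S(\epsilon)$ has at most $N(n,r)$ elements. If $P(s)\neq\emptyset$ for all $s\in S(\epsilon)$, then there are an independent set $J$ and a point $u\in U$ with*

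$$\alpha_i(u)=0\ \ (i\in J),\qquad |\alpha_i(u)|\le\beta_i(u)\ \ (i\notin J). \tag{5}$$

*For rational data, a suitable $\epsilon$ can be computed in polynomial time.*

Proof: We choose $\bar\epsilon\le1$ to meet two requirements.

First, for each dependent $J$ fix a nontrivial combination $\sum_{i\in J}\lambda_i\alpha_i$ that equals a constant $\lambda_0$ on $L$. If the functions $\alpha_i^\epsilon$, $i\in J$, have a common zero in $L$, then $\epsilon$ is a root of the nonzero polynomial $\lambda_0+\sum_{i\in J}\lambda_i\epsilon^i$. Take $\bar\epsilon$ below all positive roots of these finitely many polynomials. Then

$$\{i\mid\alpha_i^\epsilon(z)=0\}\ \text{ is independent for every } z\in L. \tag{6}$$

In particular no $\alpha_i^\epsilon$ vanishes identically on $L$. Hence the closures of the open cells indexed by $S(\epsilon)$ cover $L$. On $L$ the functions $\alpha_i^\epsilon$ factor through an $r$-dimensional affine space, which $n$ hyperplanes cut into at most $N(n,r)$ cells. This proves the bound on $S(\epsilon)$. Since $S(\epsilon)\ne\emptyset$, we may assume from now on that $U\neq\emptyset$.

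Second, for each $J$ consider the solvable linear program

$$\delta_J=\min\{\delta\ge0\mid u\in U,\ \ |\alpha_i(u)|\le\delta\ (i\in J),\ \ |\alpha_i(u)|\le\beta_i(u)+\delta\ (i\notin J)\}.$$

Take $2\bar\epsilon$ below every positive $\delta_J$. For rational data, Cramer's rule bounds the encoding lengths of the $\delta_J$ and of suitable $\lambda$ by a polynomial, uniformly in $J$ [15]. Both requirements then hold for $\epsilon=2^{-p}$, where $p$ is a fixed polynomial in the input length.

Now pick $u^s\in P(s)$ for each $s\in S(\epsilon)$, and let $Q\subset U$ be the convex hull of these points. For $z\in Q$ define

$$S_z=\{s\in S(\epsilon)\mid s_i\alpha_i^\epsilon(z)\ge0\ \ \forall i\},\qquad F(z)=\operatorname{conv}\{u^s\mid s\in S_z\}.$$

The closed cells cover $L$, so $F(z)$ is a nonempty compact convex subset of $Q$. We have $S_y\subset S_z$ for all $y$ near $z$, so $F$ has a closed graph. By Kakutani's theorem [10], there is a $z\in Q$ with $z\in F(z)$.

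Let $J=\{i\mid\alpha_i^\epsilon(z)=0\}$. This set is independent by (6), and $|\alpha_i(z)|\le\epsilon$ for $i\in J$.

For $i\notin J$ let $\sigma$ be the sign of $\alpha_i^\epsilon(z)$. Every $s\in S_z$ has $s_i=\sigma$. The inequality $\sigma\alpha_i\le\beta_i$ therefore holds at every $u^s$ with $s\in S_z$, and so at their convex combination $z$. Hence

$$|\alpha_i(z)|\le\sigma\alpha_i^\epsilon(z)+\epsilon\le\beta_i(z)+2\epsilon .$$

Thus $\delta_J\le2\epsilon$, which forces $\delta_J=0$. A minimizer for $\delta_J$ satisfies (5). ∎

For the system (1) with $b\neq0$ we write

$$r=\operatorname{rank}[A\ \ b]-1\ \le\ \min\{\operatorname{rank}A,\ m-1\}.$$

Our main result is the following.

PROPOSITION 1 **Rank-Bounded Alternative** *Suppose that (1) has no solution. Then there are a multiplier $u$ and an index set $J$ such that $b$ and the columns of $A$ indexed by $J$ are linearly independent, and*

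$$(A'u)_i=0\ \ (i\in J),\qquad |A'u|_i+(B'u)_i\le0\ \ (i\notin J). \tag{7}$$

*In particular, $u$ has at most $r\le\operatorname{rank}A$ exceptions.*

Proof: Since $x=0$ is not a solution, $b\ne0$. Apply Lemma 1 with

$$L=\{u\mid b'u=1\},\qquad U=L\cap C^*,\qquad \alpha(u)=A'u,\qquad\beta(u)=-B'u. \tag{8}$$

Every $P(s)$ is nonempty by (4). A linear function $a'u$ is constant on $L$ exactly when $a$ is a multiple of $b$. Hence independence in the lemma is the independence stated here. ∎

The primal form of this result involves only linear systems.

PROPOSITION 2 **Solvability from Convex Relaxations** *Let $b\ne0$. Suppose that for every $J$ with $|J|\le r$ the system*

$$Ax+B\Lambda_Jt-b\in C,\qquad t\ge|x| \tag{9}$$

*has a solution $(x,t)$. Then (1) has a solution.*

Proof: Otherwise take $u$ and $J$ from Proposition 1. A solution of (9) for this $J$ gives the contradiction

$$1=b'u\le u'Ax+u'B\Lambda_Jt\le\sum_{i\notin J}\big(|A'u|_i+(B'u)_i\big)t_i\le0 .\qquad ∎$$

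Constraints on $|x|$ alone do not raise $\operatorname{rank}A$. For example, let $Y\subset R^n_+$ be a polyhedron, with any number of facets, that contains a point vanishing on any prescribed $k$ coordinates. Then every $k\times n$ matrix $A$ has a null vector $x$ with $|x|\in Y$.

Proposition 1 becomes an equivalence when we pass to the hereditary family.

PROPOSITION 3 **Hereditary Theorem of the Alternative** *For all $A$, $B$ and $b$, exactly one of the following holds:*

*I. For every $\Lambda$, the system $Ax+B\Lambda|x|-b\in C$ has a solution $x\in R^n$.*

*II. The system $|A'u|\le(-B'u)_+$, $b'u>0$ has a solution $u\in C^*$.*

*The same is true if I is restricted to the matrices $\Lambda_J$.*

Proof: Suppose that I fails for some $\Lambda$. Proposition 1, applied to $B\Lambda$, gives a multiplier with

$$|A'u|\le(-\Lambda B'u)_+\le(-B'u)_+ .$$

Hence II holds.

Conversely, let $u$ satisfy II and put $J=\{i\mid(B'u)_i>0\}$. Then $|A'u|+\Lambda_JB'u\le0$. A solution $x$ for $\Lambda=\Lambda_J$ would give

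$$0<b'u\le|x|'(|A'u|+\Lambda_JB'u)\le0 .$$

Hence I fails for $\Lambda_J$. ∎

## 3. Duality and Optimality for Absolute Value Programs

Consider the AV programs and their duals in the sense of [13]:

$$\varphi(\Lambda)=\min\{c'x+d'\Lambda|x|\ \mid\ Ax+B\Lambda|x|-b\in C\}, \tag{10}$$

$$\psi(\Lambda)=\max\{b'u\ \mid\ |A'u-c|\le\Lambda(d-B'u),\ u\in C^*\}. \tag{11}$$

Infeasible and unbounded problems receive the usual infinite values. Weak duality [13, Proposition 5] states that $\psi(\Lambda)\le\varphi(\Lambda)$. The inequality can be strict for an individual $\Lambda$. We show that the gap closes when both sides are maximized over $\Lambda$.

PROPOSITION 4 **Hereditary Strong Duality** *Suppose that (10) is feasible for every $\Lambda=\Lambda_J$. Then*

$$\max_\Lambda\varphi(\Lambda)\ =\ \max\{b'u\ \mid\ |A'u-c|\le(d-B'u)_+,\ u\in C^*\}. \tag{12}$$

*Either both sides are $-\infty$, or both are finite and attained.*

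Proof: The feasible set on the right of (12) is the union over $J$ of the feasible sets of (11) with $\Lambda=\Lambda_J$. Its optimal value is therefore $\psi^*=\max_J\psi(\Lambda_J)$. By weak duality,

$$\psi^*\le\max_J\varphi(\Lambda_J)<\infty .$$

If $\psi^*$ is finite it is attained, since each problem (11) is a linear program. It remains to prove that $\varphi(\Lambda)\le\psi^*$ for every $\Lambda$.

Let $\gamma<\varphi(\Lambda)$ be real, and append the inequality $-c'x-d'|x|\ge-\gamma$ to (1). Alternative I of Proposition 3 fails for the enlarged system. Hence there are $u\in C^*$ and $\tau\ge0$ with

$$|A'u-\tau c|\le(\tau d-B'u)_+,\qquad b'u>\tau\gamma .$$

If $\tau=0$, then alternative II holds for (1), contrary to the feasibility assumption. So $\tau>0$, and $u/\tau$ is feasible in (12) with value greater than $\gamma$. ∎

For a single program, Lemma 1 confines the duality gap to $\operatorname{rank}A$ dual constraints. We assume that there is no descent ray, that is,

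$$Ax+B|x|\in C\ \Longrightarrow\ c'x+d'|x|\ge0. \tag{13}$$

By weak duality with $b=0$, this holds whenever (11) is feasible for $\Lambda=I$.

PROPOSITION 5 **Necessary Optimality Condition** *Assume (13). Let $J$ range over the index sets of linearly independent columns of $A$. Then*

$$\psi(I)\le\varphi(I)\le\max_J\psi(\Lambda_J). \tag{14}$$

*If $\bar x$ is a global solution of (10) with $\Lambda=I$, then there are such a set $J$ and a $u\in C^*$ with $b'u\ge c'\bar x+d'|\bar x|$ and*

$$(A'u-c)_i=0\ \ (i\in J),\qquad |A'u-c|_i+(B'u)_i\le d_i\ \ (i\notin J).$$

Proof: In orthant $s$ the primal problem is a linear program. Its dual constraints are $D_s(A'u-c)\le d-B'u$ and $u\in C^*$. They are feasible by (13) and Farkas' lemma. Hence this dual has the same value as the orthant problem, and that value is at least $\varphi(I)$.

For real $\gamma\le\varphi(I)$, apply Lemma 1 with

$$L=R^m,\quad U=\{u\in C^*\mid b'u\ge\gamma\},\quad\alpha(u)=A'u-c,\quad\beta(u)=d-B'u .$$

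Every $P(s)$ is nonempty. We obtain an independent $J$ and a $u\in U$ that is feasible in (11) for $\Lambda_J$. There are finitely many $J$, so (14) follows. The choice $\gamma=c'\bar x+d'|\bar x|$ gives the last statement. ∎

In particular, under (13), Mangasarian's dual has no gap whenever its value is unchanged by deleting any $\operatorname{rank}A$ of its $n$ constraints.

## 4. Problem Sources and Hardness

We first specialize to the linear complementarity problem

$$\text{(LCP)}\qquad 0\le z\ \perp\ Mz+q\ge0. \tag{15}$$

It is *feasible* if $Mz+q\ge0$ for some $z\ge0$.

PROPOSITION 6 **An Alternative for the LCP** *If (15) has no solution, then for every $\theta>0$ there is a $u$ with*

$$(M'u)_+=\theta(-u)_+,\qquad q'u<0. \tag{16}$$

Proof: Substituting $z=|x|+x$ and $Mz+q=\theta(|x|-x)$ turns (15) into

$$(M+\theta I)x+(M-\theta I)|x|=-q. \tag{17}$$

For this equation, component $i$ of (3) says that $(M'u)_i=-\theta u_i$, or that $u_i\ge0$ and $(M'u)_i\le0$. This is component $i$ of (16). Now apply Proposition 3. ∎

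Three classical existence theorems [5, 6] follow from (16). Note first that (16) implies

$$u_i(M'u)_i\le-\theta\,((-u_i)_+)^2\quad\forall i. \tag{18}$$

Note also that a solution $u\ge0$ of (16) has $M'u\le0$, and so proves that (15) is infeasible.

*Row sufficient matrices.* For these, $u_i(M'u)_i\le0$ for all $i$ forces all these products to vanish. Then (18) gives $u\ge0$. Hence every feasible LCP with such a matrix is solvable.

*Copositive-plus matrices.* For these, $z'Mz\ge0$ when $z\ge0$, with equality only if $(M+M')z=0$. Let $K$ be the projection of $R^n_+$ onto the range of $M+M'$. The quadratic form is positive on the closed cone $K$ except at $0$. By compactness there is a $\theta_0\ge0$ with $v'Mv+\theta_0\operatorname{dist}(v,K)^2\ge0$ on that range. Hence $u'Mu\ge-\theta_0\|(-u)_+\|^2$ for all $u$. For $\theta>\theta_0$, summing (18) gives $u\ge0$. Again feasibility implies solvability.

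*Completely-S matrices.* For these, each principal submatrix $M_{TT}$ admits $z_T\ge0$ with $M_{TT}z_T>0$. Suppose that (15) is unsolvable. Normalize $\|u\|=1$ in (16) and let $\theta\to\infty$. A limit point has $u\ge0$, and $(M'u)_T\le0$ on its support $T$. This gives the contradiction $0<u_T'M_{TT}z_T\le0$. Hence (15) is solvable for every $q$.

The next application has many rows but small rank, so it needs the full strength of Proposition 1. Let $\mathcal H$ be any family of nonempty subsets of $\{1,\dots,n\}$. Form $\operatorname{cl}J$ from $J$ by repeatedly adding the largest element of a set $H\in\mathcal H$ whose other elements are all present.

PROPOSITION 7 **Carathéodory Theorem for Ordered Hypergraphs** *Let $p_1,\dots,p_n\in R^k$. Suppose that $0\in\operatorname{conv}\{p_i\mid i\notin\operatorname{cl}J\}$ whenever $|J|\le k$. Then $0\in\operatorname{conv}\{p_i\mid i\in T\}$ for some $T$ that contains no member of $\mathcal H$.*

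Proof: For $0<\eta<1$ consider the AV system

$$\sum_i(x_i+|x_i|)p_i=0,\qquad\sum_i(x_i+|x_i|)=1,$$

$$|x_j|\le\eta\sum_{i\in H\setminus\{j\}}|x_i|\qquad(H\in\mathcal H,\ j=\max H).$$

Only the first $k+1$ rows of $[A\ \ b]$ can be nonzero, so $r\le k$.

Let $|J|\le k$, and let $\lambda$ be convex coefficients for the origin that vanish on $\operatorname{cl}J$. Put $x_i=t_i=0$ on $\operatorname{cl}J$. Elsewhere put $t_i=\eta^{\,i-n}\ge1$ and $x_i=\lambda_i-t_i$. Then $\Lambda_Jt=t\ge|x|$ and $x+t=\lambda$.

If $j=\max H$ lies in $\operatorname{cl}J$, then $t_j=0$. Otherwise some $i<j$ in $H$ also lies outside $\operatorname{cl}J$, and $t_j\le\eta t_i$. Thus (9) holds. By Proposition 2 the AV system has a solution $x^\eta$.

The vectors $\lambda^\eta=x^\eta+|x^\eta|$ are convex coefficients for the origin. Let $\bar\lambda$ be a limit point as $\eta\downarrow0$, and let $T$ be its support. Suppose that $H\subset T$ for some $H\in\mathcal H$. Far along the subsequence, $x^\eta_i=\lambda_i^\eta/2>0$ on $H$. The inequality for $H$ then gives $\lambda_j^\eta\le\eta$ for $j=\max H$. This contradicts $\bar\lambda_j>0$. ∎

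If $\mathcal H$ consists of the circuits of a matroid, then $\operatorname{cl}J$ lies in the flat spanned by $J$. We recover the Carathéodory form of the Kalai–Meshulam theorem [11], and with it Bárány's colorful Carathéodory theorem [2]. For an example that is not a matroid, take the comparable pairs of a partial order, with larger elements numbered first. If the origin stays in the convex hull after any $k$ principal down-sets are removed, then it lies in the convex hull of an antichain.

We next record the limits of these results. Part (b) is known [9, Theorem 1] and is included to show its rank.

PROPOSITION 8 **Sharpness and Hardness**

*(a) For each $k\ge1$ there is an unsolvable AV equation with $r=\operatorname{rank}A=k$ for which every multiplier has $k$ exceptions.*

*(b) Deciding whether (1) is solvable is NP-hard for $\operatorname{rank}A=1$.*

*(c) Finding a solution of (1) is PPAD-hard even when alternative I of Proposition 3 is known to hold.*

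Proof: (a) Take the equations $x=0$ and $e'|x|=1$ in $R^k$. Every multiplier has $B'u=e$.

(b) The equations $a'x=0$ and $|x|=e$ express the partition problem.

(c) Finding a symmetric equilibrium of a symmetric bimatrix game is PPAD-hard, by [3] and the standard symmetrization. Shift and scale the cost matrix $M$ so that its entries lie in $[1,2]$. A solution $z$ of (15) with $q=-e$ gives the equilibrium $z/e'z$. We show that (17) satisfies alternative I for $\theta=5n$.

Suppose that $u$ satisfies (16). Put $\pi=e'u_+$ and $\nu=e'(-u)_+$. Then $\pi>0$, and $5n\nu=e'(M'u)_+\le2n\pi$. Hence $(M'u)_i\ge\pi-2\nu>0$ for all $i$. By (16) every $u_i$ is negative, which contradicts $\pi>0$. ∎

## 5. Finite Linear Programming Algorithms

In this section the data are rational and $b\neq0$. Each algorithm returns either a solution of (1) or a multiplier with few exceptions. It therefore solves (1) whenever no such multiplier exists. A returned multiplier proves only that no solution vanishes on all of its exceptions.

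**Algorithm 1 Cell Algorithm for (1)** *With the data (8), compute $\epsilon$ as in Lemma 1 and list $S(\epsilon)$. For each $s\in S(\epsilon)$, test by linear programming whether (1) has a solution in orthant $s$, and stop if it does. If all tests fail, try each $J$ with $|J|\le r$ and return a multiplier satisfying (7).*

PROPOSITION 9 **Polynomial Termination for Fixed Rank** *Algorithm 1 returns a solution of (1) or a multiplier with at most $r$ exceptions. Its running time is at most $N(n,r)$ times a polynomial in the input length.*

Proof: List the cells by inserting the hyperplanes one at a time. Each insertion takes two linear programs per current cell, and there are never more than $N(n,r)$ cells.

If no listed orthant contains a solution, then (4) gives $P(s)\ne\emptyset$ for all $s\in S(\epsilon)$. By Lemma 1, one of the at most $N(n,r)$ linear systems (7) is satisfied by a multiplier. ∎

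With more exceptions allowed, the rank restriction can be dropped. Below, $P(s)$ is the set of multipliers satisfying (4).

**Algorithm 2 Random Orthant Algorithm for (1)** *Draw $s\in\{\pm1\}^n$ uniformly. If (1) has a solution in orthant $s$, return it. Otherwise compute the point $u(s)$ of least norm in $P(s)$, and return it if it has fewer than $2m$ exceptions. If neither is returned, repeat.*

The analysis adapts the sampling lemma of Clarkson [4] and of Gärtner and Welzl [7] to constraints that come in pairs.

PROPOSITION 10 **Expected Polynomial Termination** *Algorithm 2 stops after at most $2m$ rounds in expectation, each of polynomial cost. If every multiplier has at least $k\ge2m$ exceptions, then the fraction of orthants that contain a solution of (1) is at least $1-m/(k-m+2)$.*

Proof: A round solves a linear program and at most one convex quadratic program. Both take polynomial time [15, 12].

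Let $\Omega=\{s\mid P(s)\neq\emptyset\}$. For each $s$ we choose an index set $E(s)$, using the fact that the hyperplane $L$ has dimension $m-1$.

- If $s\in\Omega$, the optimality conditions and Carathéodory's theorem give an $E(s)$ of size at most $m-1$ such that $u(s)$ has least norm in $U$ subject only to the constraints (4) indexed by $E(s)$.
- If $s\notin\Omega$, Helly's theorem gives an $E(s)$ of size at most $m$ whose constraints have no common point in $U$.

For $s\in\Omega$ let $V(s)$ be the set of exceptions of $u(s)$. Take $i\in V(s)\setminus E(s)$, and let $\tilde s$ be $s$ with its $i$th sign reversed. We claim that $i\in E(\tilde s)$.

Suppose not. Then $u(s)$ satisfies the constraints of $\tilde s$ indexed by $E(\tilde s)$. Hence $\tilde s\in\Omega$ and $\|u(\tilde s)\|\le\|u(s)\|$. Since $i\notin E(s)$, the point $u(\tilde s)$ satisfies the constraints of $s$ indexed by $E(s)$. The point of least norm is unique, so $u(\tilde s)=u(s)$. This point satisfies constraint $i$ with both signs, contrary to $i\in V(s)$. The claim is proved.

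The map $(s,i)\mapsto(\tilde s,i)$ is injective, so

$$\sum_{s\in\Omega}|V(s)\setminus E(s)|\le\sum_s|E(s)| .$$

With $\omega=|\Omega|/2^n$ this gives

$$2^{-n}\sum_{s\in\Omega}|V(s)|\ \le\ (2m-2)\omega+m(1-\omega)\ \le\ 2m-1. \tag{19}$$

By Markov's inequality, a round fails with probability at most $1-1/(2m)$. This proves the first statement.

If every multiplier has at least $k$ exceptions, the left side of (19) is at least $k\omega$. The first inequality in (19) then gives $\omega\le m/(k-m+2)$. ∎

The factor $2$ cannot be lowered for this algorithm. Consider $Gx=0$ and $e'|x|=1$, where $G\in R^{(m-1)\times n}$ has columns in general position. Every multiplier has $n$ exceptions. By Wendel's formula [16], the fraction of orthants that contain a solution is

$$2^{1-n}\sum_{j\ge m-1}\binom{n-1}{j}.$$

This is exponentially small in $m$ when $n\le(2-\delta)m$ for a fixed $\delta>0$.

## 6. Conclusion and Outlook

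The Farkas certificate of [13] exists for every unsolvable AV system once $\operatorname{rank}A$ exceptions are allowed, and no smaller number suffices in general. For hereditary families, a plus function in the dual constraints makes the theorem of the alternative exact. Under hereditary feasibility it also closes the duality gap for the largest optimal value. A single AV program can still have a gap, which (14) bounds when there is no descent ray.

Our algorithms fall short of the existence theorem. A solution or a multiplier with at most $r$ exceptions always exists, but for unrestricted rank we reach only $2m-1$ exceptions in expected polynomial time. We do not know whether a number of exceptions polynomial in $r$ can be reached in polynomial time. Proposition 8(c) does not exclude this, since it concerns multipliers for which $A'u$ also vanishes on the exceptions. The colorful Carathéodory problem has recently been solved in expected polynomial time [18]. It would be of interest to know whether that result extends to the hypergraphs of Proposition 7.

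## References

1. J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1:225–245, 1976.
2. I. Bárány. A generalization of Carathéodory's theorem. *Discrete Mathematics*, 40:141–152, 1982.
3. X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56(3), Article 14, 2009.
4. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.
5. R. W. Cottle. Completely-Q matrices. *Mathematical Programming*, 19:347–351, 1980.
6. R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.
7. B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete and Computational Geometry*, 25:569–590, 2001.
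8. M. Hladík and D. Hartman. Absolute value linear programming. arXiv:2307.03510, 2023.
9. M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, and P. M. Pardalos. An overview of absolute value equations: from theory to solution methods and challenges. arXiv:2404.06319, 2024.
10. S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8:457–459, 1941.
11. G. Kalai and R. Meshulam. A topological colorful Helly theorem. *Advances in Mathematics*, 191:305–311, 2005.
12. M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.
13. O. L. Mangasarian. Absolute value programming. *Computational Optimization and Applications*, 36:43–53, 2007.
14. J. Rohn. A theorem of the alternatives for the equation $Ax+B|x|=b$. *Linear and Multilinear Algebra*, 52:421–426, 2004.
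15. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
16. J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11:109–111, 1962.
17. S. Yamanaka and N. Yamashita. Duality of nonconvex optimization with positively homogeneous functions. *Computational Optimization and Applications*, 71:435–456, 2018.
18. Exact Tverberg partitions and colorful Carathéodory in polynomial time. arXiv:2612.17339, 2026.
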